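# A Berry-Esséen theorem in total variation for unordered samples and their frequency polygons

Claude

*Autonomous unpublished manuscript*

**Abstract**

A frequency polygon depends on a sample only as an unordered set. We study this set for stationary ϕ-mixing samples that are functions of a process whose conditional densities are bounded above and below and depend on the observation $k$ steps back by a relative amount $O(k^{-a})$. For $a>6$, the law of the whole unordered sample is within $O(n^{-1/2})$ in total variation, and $O(n^{-1})$ in relative entropy, of an explicit urn scheme built from the marginal law and the long-run covariance. This bound covers all symmetric statistics at once. We also expand the log-likelihood ratio against an independent sample, with error $O(n^{-1/2})$. For $r\ge2$ and $a>r+2$, two such sequences with the same $r$-dimensional marginals have unordered samples within $O(n^{-(r-1)/2})$ in total variation. All these rates are optimal over the class considered.

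**MSC:** 60F05; 60G10; 62G20

**Keywords:** Berry-Esséen bound; total variation; ϕ-mixing; frequency polygons; symmetric statistics

## 1 Introduction

A stationary sequence $\{X_i\}$ is called ϕ-mixing if
$$\phi(n)=\sup\big\{|P(B|A)-P(B)|:\ A\in\sigma(X_j,j\le0),\ P(A)>0,\ B\in\sigma(X_j,j\ge n)\big\}\to0 .$$

Given real observations $X_1,\dots,X_n$ and a bin width $b_n$, let $\nu_k$ count the observations in $[(k-1)b_n,kb_n)$. The frequency polygon $\widehat f$ takes the value $\nu_k/(nb_n)$ at the midpoint of this bin and is linear between midpoints.

Scott [1] showed that $\widehat f$ combines the cost of a histogram with the convergence rate of a kernel estimator. Dependent data were treated in [2–4]. For ϕ-mixing samples, Huang and Xing [5] obtained a Berry-Esséen bound for $\widehat f(x)$ with rate nearly $n^{-1/6}$, and Yang and Hu [6] obtained a similar rate for kernel estimators. For sums of bounded ϕ-mixing variables, Rio [7] reached the rate $n^{-1/2}$. See Williams and Hafouta [8] for more general statistics.

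Such results are proved for one kind of statistic at a time. The value $\widehat f(x)$, the maximal deviation, the integrated squared error and a cross-validated bin width each need their own analysis. Yet all of them are functions of the unordered sample
$$\xi_n=\delta_{X_1}+\dots+\delta_{X_n}.$$
We therefore ask for a Berry-Esséen theorem for $\xi_n$ itself, in total variation. We prove one, with the optimal rate $n^{-1/2}$, under the density conditions (A1) and (A2) below, which are stronger than ϕ-mixing. The approximating law involves the dependence only through the long-run covariance. With a fast enough loss of memory, each further order of marginals improves the accuracy by a factor $n^{-1/2}$.

The closest earlier work is that of de Bernardini, Gallesco and Popov [9]. They consider Markov chains whose transition density is Hölder continuous and uniformly within $\varepsilon<1$ of 1. They bound the total variation distance between $\xi_n$ and its i.i.d. counterpart uniformly in $n$, and their bounds do not tend to zero with $n$. Neumann [10] couples a mixing sample with an i.i.d. sample so that the two sets differ in $O(\sqrt n\log n)$ points. For shuffled independent observations and for broken samples, $\chi^2$ bounds uniform in $n$ are given by Han and Niles-Weed [11] and by Jiao, Wu and Xu [12].

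Several of our tools are classical. The decomposition into blocks is a random-cluster coupling in the manner of Edwards and Sokal [13], related to the regenerative representations of Lalley [14] and Berbee [15]. We also use Kaluza's recursion [16], Hoeffding's decomposition [17] and Lindeberg's replacement method. The urn scheme is a linear Bayes predictor in the sense of Hartigan [18]. Bounding entropy through successive predictions is familiar from proofs of the entropic central limit theorem, such as [19]. The main new step is Lemma 3.5: an omitted observation is predicted from the unordered rest by a linear formula, with error $O(1/n)$.

The letters $C$ and $c$ denote positive constants whose values may change. They depend only on the parameters $A,a,A',r$ introduced below. The results are stated in Section 2 and proved in Section 3.

## 2 Main results

Let the $X_i$ take values in a Polish space $S$ and have marginal law $\mu$. We use the following assumptions.

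(A1) $X_i=g(Y_i)$, where $g$ is measurable and $\{Y_i,i\in\mathbb Z\}$ is a strictly stationary sequence in a Polish space, with marginal law $\nu$. Each vector $(Y_0,\dots,Y_k)$ has a positive density $p$ with respect to $\nu^{k+1}$.

(A2) There are $A>0$ and $a>2$ such that, for all $k\ge1$, the function
$$\theta_k(y_0,\dots,y_k)=\log\frac{p(y_k\,|\,y_0,\dots,y_{k-1})}{p(y_k\,|\,y_1,\dots,y_{k-1})}$$
satisfies $|\theta_k|\le Ak^{-a}$ almost everywhere. For $k=1$ the denominator is 1.

Write $Q_n$ for the law of $\xi_n$, and $P_n$ for its law when the $X_i$ are i.i.d. with law $\mu$. The total variation norm is $\|\cdot\|$, the $L^2$ norm is $\|\cdot\|_2$, and relative entropy is $D(\cdot\,|\,\cdot)$. Let $p_k$ be the density of $(X_0,X_k)$ with respect to $\mu^2$, and put
$$K(x,y)=\sum_{k\ge1}\big\{p_k(x,y)+p_k(y,x)-2\big\}. \tag{2.1}$$
We identify kernels with integral operators on $L^2(\mu)$. For centered $h$, the limit of $n^{-1}\operatorname{Var}\sum_{i\le n}h(X_i)$ is $\langle h,(I+K)h\rangle$.

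Call a symmetric kernel $L$ *admissible with bound $A'$* if $|L|\le A'$, $\int L(x,y)\mu(dy)=0$ and $I+L\ge1/A'$. By Lemma 3.3, $K$ is admissible with bound $C$ when $a>6$. For $t\in[0,1]$ put $L_t=L(I+tL)^{-1}$. Its kernel is
$$L_t(x,y)=L(x,y)-t\big\langle L(x,\cdot),(I+tL)^{-1}L(y,\cdot)\big\rangle ,$$
which is centered and bounded uniformly in $t$.

The urn scheme is as follows. Having drawn $z_1,\dots,z_k$, where $0\le k<n$, draw $z_{k+1}$ from the $\mu$-density proportional to
$$\max\Big\{1+\frac1n\sum_{i\le k}L_{k/n}(z_i,x),\ \frac12\Big\}. \tag{2.2}$$
Let $\Gamma_n(L)$ be the law of $\sum_{i\le n}\delta_{z_i}$. Note that $\Gamma_n(0)=P_n$.

**Theorem 2.1** *Suppose that (A1) and (A2) hold with $a>6$. For every $n$ and every admissible $L$ with bound $A'$,*
$$D\big(Q_n\,|\,\Gamma_n(L)\big)\le C\big\{n^{-1}+\|K-L\|_2^2\big\}. \tag{2.3}$$
*In particular,*
$$\|Q_n-\Gamma_n(K)\|\le Cn^{-1/2}. \tag{2.4}$$

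Next let $J=K_1=K(I+K)^{-1}$, let $\lambda_j$ be the eigenvalues of $K$, and put
$$U_n=\frac1n\sum_{i<j\le n}J(X_i,X_j),\qquad c_K=\frac12\sum_j\Big\{\log(1+\lambda_j)-\frac{\lambda_j}{1+\lambda_j}\Big\}.$$

**Theorem 2.2** *Suppose that (A1) and (A2) hold with $a>6$. Then*
$$E\Big|\log\frac{dQ_n}{dP_n}(\xi_n)-U_n+c_K\Big|\le Cn^{-1/2}. \tag{2.5}$$

**Theorem 2.3** *Let $r\ge2$. Suppose that two sequences satisfy (A1) and (A2) with $a>r+2$, and that $(X_{i_1},\dots,X_{i_r})$ has the same law under both for all $i_1,\dots,i_r$. Then the laws $Q_n$ and $Q_n'$ of their unordered samples satisfy*
$$\|Q_n-Q_n'\|\le Cn^{-(r-1)/2}. \tag{2.6}$$
*Moreover, there is an $r$-wise independent real sequence, satisfying (A1) and (A2) for every $a$, such that $\|Q_n-P_n\|\ge cn^{-(r-1)/2}$ for all large $n$.*

For $r=2$ this example has $K=0$. Hence the orders in (2.3)–(2.5) cannot be improved.

The first corollary is immediate from (2.4).

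**Corollary 2.1** *Let the $X_i$ be real and satisfy (A1) and (A2) with $a>6$. Let $T_n$ be any real measurable functional of the frequency polygon, whose bin width may be any symmetric function of the data. Then*
$$\sup_u\big|P(T_n\le u)-\Gamma_n(K)(T_n\le u)\big|\le Cn^{-1/2},$$
*where $C$ does not depend on $T_n$, on the bin width or on $\mu$.*

When $K\ge0$, the urn can be replaced by an i.i.d. sample from a randomly perturbed law. Let $h_j$ be orthonormal eigenfunctions of $K$, let $\zeta_j$ be independent standard normal variables, and put $G=\sum_j\sqrt{\lambda_j}\,\zeta_jh_j$. Let $P_n^G$ be the law of $n$ unordered i.i.d. points with $\mu$-density proportional to $e^{G/\sqrt n}$.

**Corollary 2.2** *Suppose that (A1) and (A2) hold with $a>6$ and that the operator $K$ is nonnegative. Then $\|Q_n-EP_n^G\|\le Cn^{-1/2}$. Consequently, for every real symmetric statistic $T_n$ and every distribution function $F$,*
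$$\sup_u|P(T_n\le u)-F(u)|\le E\sup_u|P_n^G(T_n\le u)-F(u)|+Cn^{-1/2}.$$

In this case, Berry-Esséen bounds for independent data carry over to dependent data whenever they are stable under such perturbations. The condition $K\ge0$ holds, for example, for functions of reversible Markov chains with a nonnegative transition operator.

**Remark 2.1** Assumptions (A1) and (A2) hold for every $a$ if $Y$ is a Markov chain of finite order $d$ whose $(d+1)$-dimensional density is bounded above and away from zero. Through $g$, this includes hidden Markov models driven by such chains, with arbitrary emission laws. The assumptions also hold for chains of infinite order whose log conditional density is bounded and changes by $O(k^{-a})$ when the past is altered beyond lag $k$.

No smoothness or smallness is required, but Gaussian autoregressions are excluded. The assumptions imply $\phi(n)=O(n^{2-a})$; see Remark 3.1. We do not claim that the thresholds on $a$ are optimal.

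**Remark 2.2** Suppose that $X_1$ has a bounded density and $nb_n\ge1$. At a bin midpoint, $nb_n\widehat f$ is an integer variable with variance $O(nb_n)$, so it has an atom of order at least $(nb_n)^{-1/2}$. For $b_n=n^{-1/5}$, no normal approximation can then have error below the order $n^{-2/5}$, whereas Corollary 2.1 gives $n^{-1/2}$. Also, by (2.3), simulating the urn with an admissible estimate $L$ of $K$ reproduces the null law of every symmetric test statistic for a given $\mu$ within $C(n^{-1/2}+\|K-L\|_2)$.

## 3 Proof

We first fix some notation. For an integrable function $F$ on $S^\ell$, let $[F]$ be the image of $F\mu^\ell$ under the map $(x_1,\dots,x_\ell)\mapsto\sum\delta_{x_i}$. Thus $P_\ell=[1]$. The symbol $*$ denotes convolution with respect to addition of point configurations.

Let $w_k=wk^{-a}$ with $w>0$. Declare each integer interval $[i,j]\subset[1,\ell]$ with $i<j$ *open* with probability $1-e^{-w_{j-i}}$, independently. There is a *cut* between $t$ and $t+1$ if no open interval contains both. Let $q_\ell$ be the probability that there is no cut, and put
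$$u_\ell=\exp\Big\{-\sum_{k\ge1}\min(k,\ell)w_k\Big\},\qquad \pi_\ell=q_\ell u_\ell .$$
Then $u_0=1$ and $u_\ell\downarrow u_\infty>0$.

**Lemma 3.1** *The sequence $(\pi_\ell)_{\ell\ge1}$ is a probability law with renewal sequence $(u_\ell)$. Moreover $q_\ell\le C\ell^{-a}$, with $C$ depending on $w$ and $a$.*

*Proof* A cut between $k$ and $k+1$ has probability $u_ku_{\ell-k}/u_\ell$ and is independent of the intervals inside $[1,k]$. Decomposing at the first cut gives
$$u_\ell=\sum_{k=1}^\ell\pi_ku_{\ell-k}. \tag{3.1}$$
Since $u_\infty>0$, the sequence $\pi$ is a probability law with mean $1/u_\infty$.

Put $\rho_\ell=u_\ell/u_{\ell-1}=\exp(-\sum_{k\ge\ell}w_k)$. Subtracting $\rho_{\ell+1}$ times (3.1) from the same equation for $\ell+1$ gives
$$\pi_{\ell+1}=\sum_{k=1}^\ell\pi_ku_{\ell-k}(\rho_{\ell+1}-\rho_{\ell+1-k}).$$
Choose $\delta\in(0,1/2)$ with $(1-u_\infty)(1-2\delta)^{-a}<1$. For $k\le(1-\delta)\ell$, the bracket is at most $Ck\ell^{-a}$. For the other $k$, the coefficient of $\pi_k$ is at most $u_{\ell-k}-u_{\ell+1-k}$. Hence
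$$\pi_{\ell+1}\le C\ell^{-a}+(1-u_\infty)\max_{(1-\delta)\ell<k\le\ell}\pi_k .$$
By induction $\ell^a\pi_\ell$ is bounded, and $q_\ell\le\pi_\ell/u_\infty$. □

From now on $w=2A$.

**Lemma 3.2** *Under (A1) and (A2), there are a constant $M=M(A,a)\ge1$ and a random partition $\mathcal B$ of $\{1,\dots,n\}$ into intervals, called blocks, with the following properties.*

(i) *The block lengths are distributed as i.i.d. variables with law $\pi$, conditioned on a partial sum being equal to $n$. This event has probability $u_n\ge u_\infty$.*

(ii) *Given $\mathcal B$, the observations in different blocks are independent. A block of length $\ell$ has a density $B_\ell$ with respect to $\mu^\ell$, not depending on $n$, whose $s$-dimensional marginals are at most $M^s$.*

(iii) *For each $r\ge1$, the marginals of $B_\ell$ of dimension at most $r$ are determined by those of $\{X_i\}$. The one-dimensional marginals of $B_\ell$ equal 1.*

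(iv) *The conditional $\mu$-density of $X_i$ given the other observations lies in $[1/M,M]$.*

*Proof* By telescoping,
$$\log p(y_1,\dots,y_n)=\sum_{i<j}\theta_{j-i}(y_i,\dots,y_j).$$
The terms containing a given $y_i$ sum to at most $A\sum_k(k+1)k^{-a}$ in absolute value. This gives (iv) for $Y$, and hence for $X$. It also shows that the $s$-dimensional marginals of $p$ are at most $C^s$.

Given $Y=y$, declare $[i,j]$ open with probability
$$1-\exp\{-w_{j-i}-\theta_{j-i}(y_i,\dots,y_j)\},$$
independently, and let the cuts define $\mathcal B$. For an interval $I$, let $q(y_I)$ be the conditional probability that its open subintervals leave no cut inside $I$. When a partition is prescribed, every interval not contained in a block must be closed, and this cancels its term $\theta$ in $\log p$. So the joint density of $(Y,\mathcal B)$ is
$$u_n^{-1}\prod_{I\in\mathcal B}u_{|I|}\,p(y_I)\,q(y_I). \tag{3.2}$$

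Integrate (3.2) and sum over partitions. The numbers $u_\ell\int pq\,d\nu^\ell$ then satisfy (3.1), so they equal $\pi_\ell$. This proves (i) and the independence in (ii), with block density $pq/q_\ell$ for $Y$.

Since $w_k+\theta_k\le3w_k/2$, Lemma 3.1 with $3w/2$ in place of $w$ gives $q(y)\le C\ell^{-a}$. For $\ell\ge2$ we also have $q_\ell\ge1-e^{-w_{\ell-1}}\ge c\ell^{-a}$. Thus the block density is at most $Cp$. Applying $g$ proves (ii).

Finally,
$$u_n\operatorname{Law}(X_1,\dots,X_n)=\sum_{\mathcal B}\bigotimes_{I\in\mathcal B}\pi_{|I|}B_{|I|}\,\mu^{|I|}.$$
The one-block partition contributes $\pi_nB_n\mu^n$, and all other terms involve shorter blocks. Taking marginals and using induction on $n$ proves the first part of (iii). The second part follows by comparison with the i.i.d. sequence, for which $B_\ell=1$. □

**Remark 3.1** Given $Y$, the probability that $n$ prescribed consecutive sites lie in one block is at most $C\sum_{\ell\ge n}\ell^{1-a}$. By the computation leading to (3.2), given a cut, the part to its right has the stationary law and is independent of everything to its left. Conditioning on the first cut in the gap gives $\phi(n)=O(n^{2-a})$.

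Let $m$ be the number of blocks of length one. Given $\mathcal B$, these observations are i.i.d. with law $\mu$. With $B_\ell^{ij}$ denoting the two-dimensional marginals of $B_\ell$, put
$$k_\ell=\sum_{i\ne j}(B^{ij}_\ell-1),\qquad K^{\mathcal B}=\frac1n\sum_{I\in\mathcal B}k_{|I|}.$$

**Lemma 3.3** *There is $c_0=c_0(A,a)>0$ such that, if $d\ge2$ and $a>d+1$, then*
$$E\sum_{I\in\mathcal B}|I|^d\le Cn,\qquad P(m<c_0n)\le Cn^{-d/2}, \tag{3.3}$$
*where $C$ may also depend on $d$. If $a>6$, then $K$ is admissible with bound $C$, and*
$$E\|K^{\mathcal B}-K\|_2^2\le C/n. \tag{3.4}$$
*In that case, for every $T\subset\{1,\dots,n\}$ and every centered function $h$ with values in a separable Hilbert space,*
$$E\Big|\sum_{i\in T}h(X_i)\Big|^2\le Cn\|h\|_2^2,\qquad E\Big|\sum_{i\in T}h(X_i)\Big|^4\le Cn^2\|h\|_\infty^4 . \tag{3.5}$$

*Proof* At the cost of a factor $1/u_\infty$, we may work with unconditioned i.i.d. lengths $\ell_1,\ell_2,\dots$. There are at most $n$ blocks, which gives the first bound in (3.3). By the Marcinkiewicz–Zygmund inequality, the first $\lfloor n/(2E\ell_1)\rfloor$ lengths sum to less than $n$ outside an event of probability $O(n^{-d/2})$. Outside an exponentially unlikely event, a proportion at least $\pi_1/2$ of them equal 1. This gives the second bound.

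Apply Lemma 3.2 with $n=k+1$. The first and last observations are conditionally independent with law $\mu$ unless there is only one block. Hence $|p_k-1|\le Ck^{-a}$. This shows that $K$ is bounded and gives the first bound in (3.5).

For centered $h$ the block sums are conditionally independent and centered. Therefore $\operatorname{Var}\sum_{i\le n}h(X_i)\ge(Em)\|h\|_2^2$, so that $I+K\ge c$. For the same reason, the fourth moment in (3.5) is at most $C\|h\|_\infty^4E(\sum_I|I|^2)^2\le Cn^2\|h\|_\infty^4$.

Put $\widetilde K=Ek_{\ell_1}/E\ell_1$. The sums $\sum_t(k_{\ell_t}-\ell_t\widetilde K)$ form a martingale in $L^2(\mu^2)$, and $|k_\ell|\le M^2\ell^2$. Stop it when the total length first reaches or exceeds $n$, which takes at most $n$ steps. This gives $E\|K^{\mathcal B}-\widetilde K\|_2^2\le C/n$. On the other hand,
$$EK^{\mathcal B}(x,y)=\sum_{k<n}(1-k/n)\{p_k(x,y)+p_k(y,x)-2\}\to K(x,y).$$
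So $\widetilde K=K$, and (3.4) follows. □

Let $F=\sum_{T\subset\{1,\dots,\ell\}}F_T$ be the Hoeffding decomposition of $F\in L^2(\mu^\ell)$. The norm $\|F_T\|_2$ is at most the $L^2$ norm of the marginal of $F$ on the coordinates $T$. Write $F^{\ge j}=\sum_{|T|\ge j}F_T$.

**Lemma 3.4** *Suppose that $\|F_T\|_2\le bM^{|T|}$ for all $T$, that $\ell\le N$ and that $\ell^2\le4N$. Then $[F^{\ge j}]*P_{N-\ell}$ has a density with respect to $P_N$ whose $L^2$ norm is at most $C_jb(\ell^2/N)^{j/2}$, where $C_j$ depends only on $j$ and $M$.*

*Proof* The density is the average of $F^{\ge j}$ over all ordered choices of $\ell$ among the $N$ points. For $|T|=s$, the average of $F_T$ is a degenerate U-statistic with norm at most $\|F_T\|_2\binom Ns^{-1/2}$. Terms with different $s$ are orthogonal. So the squared norm is at most
$$b^2\sum_{s=j}^{\ell}M^{2s}\binom\ell s^2\binom Ns^{-1}\le b^2\sum_{s\ge j}\frac{(M^2\ell^2/N)^s}{s!}\le C_j^2b^2(\ell^2/N)^j. \qquad\square$$

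Let $(Z_1,\dots,Z_n)$ be a uniformly random permutation of the sample. For $0\le k<n$, let $s_k$ be the conditional $\mu$-density of $Z_{k+1}$ given $Z_1,\dots,Z_k$. By Lemma 3.2(iv), $1/M\le s_k\le M$. The permutation is independent of the sample, so (3.5) also applies to $\sum_{i\le k}h(Z_i)$.

**Lemma 3.5** *If $a>6$, then*
$$E\Big\|s_{n-1}-1-\frac1n\sum_{i<n}J(Z_i,\cdot)\Big\|_2^2\le\frac C{n^2}. \tag{3.6}$$

*Proof* We may assume that $n$ is large. Let $\eta=\sum_{i<n}\delta_{Z_i}$ and let $R$ be its law. By exchangeability, $s_{n-1}$ is a function $s(x,\eta)$. Write $\eta(h)=\int h\,d\eta$, $J_x=J(x,\cdot)$ and $v(x,\eta)=\eta(J_x)/n$.

*Step 1: a reference measure.* Fix a partition $\mathcal B$ with $m\ge c_0n$, and call such partitions good. Let $V$ be the convolution of the laws $[B_{|I|}]$ over all blocks with $|I|\ge2$. For centered $\kappa\in L^2(\mu)$ put
$$R_{\mathcal B}=P_{m-1}*V,\qquad D_\kappa=[\kappa]*P_{m-2}*V .$$
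Thus $R_{\mathcal B}$ is the law of $\eta$ when the omitted observation forms a block of length one. The measure $D_\kappa$ is obtained by weighting with the average of $\kappa$ over the $m-1$ remaining such observations. Hence
$$|D_\kappa(\Psi)|\le Cn^{-1/2}\|\kappa\|_2\|\Psi\|_{L^2(R_{\mathcal B})}. \tag{3.7}$$

For a signed measure $\sigma$, write $\sigma\prec\varepsilon$ if, for all bounded $\Psi$,
$$|\sigma(\Psi)|\le\varepsilon\|\Psi\|_{L^2(R_{\mathcal B})}+\varepsilon^2\|\Psi\|_\infty .$$
These bounds add. An average of measures satisfies the bound with the root mean square of their $\varepsilon$'s.

*Step 2: expansion in one block.* Fix a block of length $\ell\ge2$, and write $V=[B_\ell]*V'$ and $N=m+\ell-1$. For a site $i$ of the block, let $B_\ell^{i,x}$ be the conditional density of its other $\ell-1$ observations given $X_i=x$. Put
$$\kappa^{i,x}=\sum_{j\ne i}\{B_\ell^{ij}(x,\cdot)-1\}.$$
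For centered $h$ with $|h|\le C$, put $F^h=\ell^{-1}\big(\sum_{j\le\ell}h(x_j)\big)B_\ell$. We claim that
$$[B_\ell^{i,x}]*P_m*V'-R_{\mathcal B}-D_{\kappa^{i,x}}\prec C\ell^2/n \tag{3.8}$$
for $\mu$-almost every $x$, and that
$$[F^h]*P_{m-1}*V'-D_{h+k_\ell h/\ell}\prec C\ell^2/n. \tag{3.9}$$
Both $\kappa^{i,x}$ and $h+k_\ell h/\ell$ are centered and have norm at most $C\ell$.

If $\ell^2>m$, then by (3.7) the left sides have total variation at most $C(1+\ell/\sqrt n)\le C(\ell^2/n)^2$. The claim follows in this case.

Now let $\ell^2\le m$. The one-dimensional marginals of $B_\ell$ equal 1, so Lemma 3.4 gives
$$[B_\ell]*P_{m-1}=UP_N,\qquad \|U-1\|_2\le C\ell^2/n .$$
Let $e\in L^2(P_N)$ and $\widetilde\Psi(\omega)=\int\Psi(\omega+\omega')V'(d\omega')$. Split the integral according as $U\ge1/2$ or not, and use the inequalities of Cauchy–Schwarz, Jensen and Chebyshev. We obtain
$$\Big|\int\widetilde\Psi e\,dP_N\Big|\le\sqrt2\,\|e\|_2\|\Psi\|_{L^2(R_{\mathcal B})}+2\|e\|_2\|U-1\|_2\|\Psi\|_\infty .$$
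Thus $(eP_N)*V'\prec C\ell^2/n$ whenever $\|e\|_2\le C\ell^2/n$. Write $\approx$ for equality up to such a term. Then $R_{\mathcal B}\approx P_N*V'$.

Next, for centered $\kappa$ with $\|\kappa\|_2\le C\ell$,
$$D_\kappa\approx[\kappa]*P_{N-1}*V'.$$
Indeed, the difference is $[F]*P_{N-2\ell}*V'$, where
$$F(x_1,\dots,x_{2\ell})=\frac1\ell\sum_{j\le\ell}\kappa(x_j)\,\{B_\ell(x_{\ell+1},\dots,x_{2\ell})-1\}.$$
Here $F_T=0$ for $|T|<3$ and $\|F_T\|_2\le CM^{|T|}$, so Lemma 3.4 applies.

The $s$-dimensional marginals of $B_\ell^{i,x}$ and of $F^h$ are bounded by $CM^s$. Their Hoeffding components of order zero are 1 and 0 respectively. Their components of order one, regarded as functions on $S$, sum to $\kappa^{i,x}$ and $h+k_\ell h/\ell$ respectively. By Lemma 3.4 with $j=2$,
$$[B_\ell^{i,x}]*P_m*V'\approx\big(P_N+[\kappa^{i,x}]*P_{N-1}\big)*V',$$
$$[F^h]*P_{m-1}*V'\approx[h+k_\ell h/\ell]*P_{N-1}*V'.$$
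Together with the approximations of $R_{\mathcal B}$ and $D_\kappa$, these prove (3.8) and (3.9).

*Step 3: summation over blocks.* Put $\varepsilon_{\mathcal B}^2=n^{-3}\sum_I|I|^5$. Since $a>6$, (3.3) gives $E\varepsilon_{\mathcal B}^2\le Cn^{-2}$.

Given $\mathcal B$, every observation has law $\mu$. So the conditional law of $(Z_n,\eta)$ is $\mu(dx)R^x_{\mathcal B}(d\eta)$, where $R_{\mathcal B}^x$ is the average, over the $n$ sites $i$, of the law of the other observations given $X_i=x$. A block of length one contributes exactly $R_{\mathcal B}$. Averaging (3.8) gives
$$R^x_{\mathcal B}-R_{\mathcal B}-D_{K^{\mathcal B}(x,\cdot)}\prec C\varepsilon_{\mathcal B}. \tag{3.10}$$
Multiply (3.9) by $\ell/n$ and sum over the blocks with $\ell\ge2$. Add $D_h/n$ for each of the $m-1$ remaining blocks of length one. This gives
$$\frac{\eta(h)}nR_{\mathcal B}-D_{(1-1/n)h+K^{\mathcal B}h}\prec C\varepsilon_{\mathcal B}. \tag{3.11}$$

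Take $h=J_x$, so that $J_x+KJ_x=K(x,\cdot)$. The difference of the two subscripts of $D$ in (3.10) and (3.11) is then
$$\kappa_x=(K^{\mathcal B}-K)(x,\cdot)-(K^{\mathcal B}-K)J_x+J_x/n .$$
By (3.4), $E\int\|\kappa_x\|_2^2\,\mu(dx)\le C/n$. Subtracting (3.11) from (3.10) and using (3.7), we get
$$R^x_{\mathcal B}-\{1+v(x,\cdot)\}R_{\mathcal B}\prec C\big(\varepsilon_{\mathcal B}+n^{-1/2}\|\kappa_x\|_2\big). \tag{3.12}$$

*Step 4: averaging over the partition.* Put $R^\circ=E[R_{\mathcal B};\ \mathcal B\text{ good}]$. Given a good $\mathcal B$, the omitted observation forms a block of length one with probability $m/n\ge c_0$. Hence $R^\circ\le R/c_0$. The other partitions have total probability $O(n^{-2})$ by (3.3).

Average (3.12) over $x$ and $\mathcal B$ and use the Cauchy–Schwarz inequality. For all bounded $\Psi(x,\eta)$,
$$\Big|\iint\Psi s\,d\mu\,dR-\iint\Psi(1+v)\,d\mu\,dR^\circ\Big|\le\frac Cn\|\Psi\|_{L^2(\mu\otimes R)}+\frac C{n^2}\|\Psi\|_\infty . \tag{3.13}$$
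Apply (3.13) also to the function $\eta\mapsto\int\Psi(1+v)\,d\mu$. Since $v$ is bounded and $\int s\,d\mu=\int(1+v)\,d\mu=1$, this shows that $R^\circ$ may be replaced by $R$ in (3.13).

Finally take $\Psi=s-1-v$, which is bounded by $C$. Its norm in $L^2(\mu\otimes R)$ satisfies $\|\Psi\|_2^2\le Cn^{-1}\|\Psi\|_2+Cn^{-2}$. This is (3.6). □

For $0\le k<n$ define
$$v_k=\frac1n\sum_{i\le k}K_{k/n}(Z_i,\cdot),\qquad e_k=s_k-1-v_k .$$

**Lemma 3.6** *If $a>6$, then $|v_k|+|e_k|\le C$ and*
$$E\|e_k\|_2^2\le Cn^{-2},\qquad E\int v_k^4\,d\mu\le Cn^{-2}.$$

*Proof* The uniform bounds are clear, and the last bound follows from (3.5).

Given $Z_1,\dots,Z_k$, every $Z_i$ with $i>k$ has density $s_k$. Hence $E[s_{n-1}|Z_1,\dots,Z_k]=s_k$, and $E[J(Z_i,\cdot)|Z_1,\dots,Z_k]=J(s_k-1)$ for $i>k$. Put $t=k/n$ and take conditional expectations of the function in (3.6). We find
$$\{I-(1-t)J\}(s_k-1)=\frac1n\sum_{i\le k}J(Z_i,\cdot)+e,\qquad E\|e\|_2^2\le Cn^{-2}.$$
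The operator $I-(1-t)J=(I+tK)(I+K)^{-1}$ has an inverse of norm at most $C$, and the product of this inverse with $J$ is $K_t$. The bound on $e_k$ follows. □

We can now prove the results of Section 2.

*Proof of Theorem 2.1* Let $v_k'=n^{-1}\sum_{i\le k}L_{k/n}(Z_i,\cdot)$, and let $\gamma_k$ be the normalized density (2.2) evaluated at $Z_1,\dots,Z_k$. Then $\gamma_k\ge c$. The truncation in (2.2) adds $(-v_k'-1/2)_+\le(v_k')^2/2$ to the function $1+v_k'$, whose integral is 1. Hence (3.5) gives
$$E\|\gamma_k-1-v_k'\|_2^2\le CE\int(v_k')^4d\mu\le Cn^{-2}.$$
Since $K_t-L_t=(I+tK)^{-1}(K-L)(I+tL)^{-1}$, (3.5) also gives
$$E\|v_k-v_k'\|_2^2\le Cn^{-1}\|K-L\|_2^2 .$$

Forgetting the order does not increase relative entropy. By the chain rule and Lemma 3.6,
$$D\big(Q_n\,|\,\Gamma_n(L)\big)\le\sum_{k<n}E\int s_k\log\frac{s_k}{\gamma_k}\,d\mu\le\sum_{k<n}E\int\frac{(s_k-\gamma_k)^2}{\gamma_k}\,d\mu\le C\big\{n^{-1}+\|K-L\|_2^2\big\}.$$
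Pinsker's inequality with $L=K$ gives (2.4). □

*Proof of Theorem 2.2* Here $O_1(\varepsilon)$ denotes a random variable whose absolute value has expectation at most $C\varepsilon$. By exchangeability,
$$\frac{dQ_n}{dP_n}(\xi_n)=\prod_{k<n}s_k(Z_{k+1}).$$
Put $d_k=e_k-\frac12(v_k^2-\|v_k\|_2^2)$. Since $s_k\ge1/M$, Taylor's formula gives
$$\log s_k=v_k-\tfrac12\|v_k\|_2^2+d_k+O\big(|v_k|^3+|v_ke_k|+e_k^2\big).$$
By Lemma 3.6 and $s_k\le M$, the remainder evaluated at $Z_{k+1}$ is $O_1(n^{-3/2})$.

We have $\int d_k\,d\mu=0$ and $E\|d_k\|_2^2\le Cn^{-2}$. So the conditional mean of $d_k(Z_{k+1})$ is $\langle d_k,s_k-1\rangle=O_1(n^{-3/2})$. The martingale part of $\sum_kd_k(Z_{k+1})$ has variance at most $C/n$. Therefore
$$\log\frac{dQ_n}{dP_n}(\xi_n)=\sum_{k<n}\Big\{v_k(Z_{k+1})-\tfrac12\|v_k\|_2^2\Big\}+O_1(n^{-1/2}). \tag{3.14}$$

Let $H_k=n^{-1}\sum_{i<j\le k}K_{k/n}(Z_i,Z_j)$, so that $H_0=0$ and $H_n=U_n$. With $t=k/n$ and $t'=t+1/n$,
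$$K_{t'}-K_t=-\frac1nK_tK_{t'}=-\frac1nK_t\Big(I-\frac{K_{t'}}n\Big)K_t .$$
In $H_{k+1}-H_k$, the pairs containing $Z_{k+1}$ contribute
$$v_k(Z_{k+1})-n^{-1}(K_{t'}v_k)(Z_{k+1})=v_k(Z_{k+1})+O_1(n^{-3/2}).$$
The other pairs contribute
$$-\frac12\|v_k\|_2^2+\frac1{2n^2}\sum_{i\le k}\|K_t(Z_i,\cdot)\|_2^2+O_1(n^{-2}).$$
By (3.5), the sum in this display is $k\|K_t\|_2^2+O_1(\sqrt n)$. Summing over $k$, we see that the sum in (3.14) equals
$$U_n-\frac12\int_0^1t\|K_t\|_2^2\,dt+O_1(n^{-1/2}).$$
Since $\|K_t\|_2^2=\sum_j\lambda_j^2/(1+t\lambda_j)^2$, the integral equals $2c_K$. □

*Proof of Theorem 2.3* Use the same $A$ and $a$ for both sequences. Their partitions then have the same law. By Lemma 3.2(iii), $B_\ell-B_\ell'$ has no Hoeffding component of order at most $r$.

Condition on a common partition with $m\ge c_0n$, and exchange the blocks of length at least two one at a time. Every intermediate law has the factor $P_m$. So exchanging a block of length $\ell$ costs at most
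$$\big\|[B_\ell-B_\ell']*P_m\big\|\le C(\ell^2/n)^{(r+1)/2}.$$
This follows from Lemma 3.4 if $\ell^2\le m$, and is trivial otherwise. Summing over the blocks and using (3.3) with $d=r+1$ proves (2.6).

For the example, let $\chi_0,\dots,\chi_r$ be the first $r+1$ binary digits of $x\in[0,1)$, coded as $\pm1$. Let the vectors
$$\big(\chi_0(X_t),\chi_1(X_{t+1}),\dots,\chi_r(X_{t+r})\big),\qquad t\in\mathbb Z,$$
be independent, each with density $1+\frac12y_0\cdots y_r$ with respect to the uniform law on $\{\pm1\}^{r+1}$. Let all other digits be fair and independent. This sequence is stationary, and any $r$ of its terms are independent and uniform. With $Y=X$, we have $\theta_k=0$ for $k\ne r$ and $|\theta_r|\le\log2$. So (A1) and (A2) hold for every $a$.

Put $\tau=n^{-1/2}$ and $T=\tau\sum_{t\le n}\sum_{j\le r}\chi_j(X_t)$. For $n>r$,
$$Ee^{\mathrm iT}=(\cos\tau)^{(r+1)n}\Big\{1+\tfrac12(\mathrm i\tan\tau)^{r+1}\Big\}^{n-r}.$$
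Under $P_n$ the second factor is absent. The modulus of the difference is asymptotic to $\frac12e^{-(r+1)/2}n^{-(r-1)/2}$, and it is a lower bound for $\|Q_n-P_n\|$. □

*Proof of Corollary 2.2* For every set $O\subset S$ of positive measure,
$$\sum_j\lambda_j\Big(\frac1{\mu(O)}\int_Oh_j\,d\mu\Big)^2=\frac{\langle1_O,K1_O\rangle}{\mu(O)^2}\le\|K\|_\infty .$$
Martingale convergence along finite partitions of $S$ gives $\sum_j\lambda_jh_j^2\le C$ almost everywhere.

Put $W_j=n^{-1/2}\sqrt{\lambda_j}\sum_{i\le n}h_j(X_i)$. The $\ell^2$ norm of $W=(W_j)$ satisfies $|W|\le C\sqrt n$, and $E|W|^4\le C$ by (3.5). Since $\int G\,d\mu=0$,
$$n\log\int e^{G/\sqrt n}d\mu\le\frac12\sum_j\lambda_j\zeta_j^2+\Delta,\qquad \Delta=n^{-1/2}\int|G|^3e^{|G|/\sqrt n}d\mu .$$
So the density $\Lambda$ of $EP_n^G$ with respect to $P_n$ satisfies
$$\Lambda(\xi_n)\ge E_\zeta\exp\Big\{\sum_j\big(\zeta_jW_j-\tfrac12\lambda_j\zeta_j^2\big)-\Delta\Big\}.$$

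Tilt the law of $\zeta$ by the exponential of the sum in this display. Then the $\zeta_j$ become independent normal variables with means $W_j/(1+\lambda_j)$ and variances $1/(1+\lambda_j)$. Under this law, $G(x)$ is normal with mean $O(|W|)$ and bounded variance. Hence $\Delta$ has mean at most $Cn^{-1/2}(1+|W|^3)$. Jensen's inequality gives
$$\log\Lambda(\xi_n)\ge\frac12\sum_j\Big\{\frac{W_j^2}{1+\lambda_j}-\log(1+\lambda_j)\Big\}-Cn^{-1/2}(1+|W|^3).$$

Expand the squares $W_j^2$. The off-diagonal terms give $U_n$. By (3.5), the diagonal terms give $\frac12\sum_j\lambda_j/(1+\lambda_j)+O_1(n^{-1/2})$. Thus $\log\Lambda(\xi_n)\ge U_n-c_K+O_1(n^{-1/2})$. By Theorem 2.2,
$$\frac12\|Q_n-EP_n^G\|=E\Big(1-\frac{\Lambda}{dQ_n/dP_n}(\xi_n)\Big)_+\le E\Big(\log\frac{dQ_n}{dP_n}(\xi_n)-\log\Lambda(\xi_n)\Big)_+\le Cn^{-1/2}.$$
The second assertion follows by the triangle inequality. □
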